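# Learning Causal Structures Under Hidden Confounding: A Sharp Threshold for Two Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear structural equation models whose coefficients are shared by several environments, while all noise variances change, including those of $\ell$ hidden confounders. We determine how much confounding such data can overcome. When the confounders act on all $p$ observed variables, two covariance matrices generically determine an arbitrary causal DAG if and only if $p\ge 2\ell+3$. The positive result holds for every acyclic coefficient matrix and requires no sparsity, faithfulness or non-Gaussianity. With $M$ environments, the critical number of confounders is asymptotic to $(M-1)\binom p2/(p+M-1)$, uniformly in $M$. For confounders with arbitrary sets of children, we give a matching condition under which the most economical explanation of two environments has the true graph. We also give a recovery algorithm based on the rank of the change in regression coefficients.

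## 1 Introduction

Two obstacles limit what can be learned about a causal graph without experiments. Conditional independences determine at most a Markov equivalence class, and hidden common causes can remove the independences altogether. Ghassami, Salehkaleybar, Kiyavash and Zhang [7] addressed the first obstacle by comparing environments that share their structural equations but differ in their noises. In a linear model, the regression of a variable on its parents is the same in every environment, whereas a regression in the wrong direction tends to change. Their theory assumes that every variable is observed.

We ask what the same comparison reveals when some variables are hidden. A change of environment has no reason to spare the unmeasured variables, so we let their variances change too. The regression on the parents is then biased by a different amount in each environment.

What survives is a bound on rank. Let $S$ be a set of observed variables that contains its own observed ancestors, and let $T$ be the remaining ones. Write $\beta_S^{(e)}$ for the coefficient matrix of the regression of $X_T$ on $X_S$ in environment $e$, and $K_e$ for that of the $\ell$ confounders on $X_S$. If $C$ is the effect of the confounders on $X_T$ with $X_S$ held fixed, then
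$$\beta^{(1)}_S-\beta^{(2)}_S=C(K_1-K_2).\tag{1}$$
The change therefore has rank at most $\ell$. Regression invariance is the case $\ell=0$.

For example, with one confounder and four observed variables, (1) gives a single $2\times2$ determinant. It separates the first two variables from the last two, but it does not orient the edge within either pair. We prove that a fifth variable makes the whole graph identifiable, and that each further confounder costs exactly two more observed variables.

**Related Work.** Without hidden variables, invariance across environments is used for causal discovery in [12, 7, 6]. Recent work shows that three environments suffice for invertible nonlinear mechanisms [10, 11], again without confounding.

BackShift [14] allows confounding and cycles, but needs three environments and confounders that do not change. Zou, Li and Lin [19] use heteroscedasticity with respect to at least $p$ auxiliary variables, which must be uncorrelated with the cross-products of the errors. Xu, Hyvärinen and Magliacane [18] identify mixed graphs through multi-domain representation learning.

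The closest work is that of Taeb, Gamella, Heinze-Deml and Bühlmann [16], who let the confounders change. They identify an equivalence class when the moral graph is sparse and the loadings are incoherent, as in [5], or when the changes of the confounders are approximately known. We need neither condition. Unlike them, we require every noise variance to change.

One can also ignore acyclicity and decompose the covariance matrices as a tensor. This is identification through heteroskedasticity [13], and results on secant varieties [1, 3] apply to it. Rigobon's order condition for that problem is equivalent to $\ell\le(M-2)\binom p2/(p+M-1)$. With two environments it permits no confounder at all.

**Contribution.** We show that acyclicity raises the factor $M-2$ to $M-1$. The resulting threshold is exact for two environments and asymptotically exact for any number of them (Theorems 1 and 2). We then treat confounders with arbitrary sets of children (Theorem 3) and give an algorithm whose running time does not depend on the degrees of the graph (Theorem 4). All results concern population covariance matrices.

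## 2 Multi-Environment Models with Hidden Confounders

Let $V=\{1,\dots,p\}$, with $p\ge2$, and let $\ell\ge1$ and $M\ge2$. In each of $M$ environments,
$$X=BX+\Gamma L+N,\tag{2}$$
where $X\in\mathbb R^p$ is observed and $L\in\mathbb R^\ell$ is hidden. The matrices $B$ and $\Gamma=(\gamma_{jk})$ do not depend on the environment. The graph $G(B)$, which has an edge $i\to j$ when $B_{ji}\ne0$, is acyclic. A subset of $V$ is *ancestral* if it contains the parents in $G(B)$ of its members.

The components of $(N,L)$ are centered and uncorrelated, with positive variances. The vectors $d_j,h_k\in\mathbb R^M$ list the variances of $N_j$ and $L_k$ across the environments. The data are the covariance matrices $\Sigma=(\Sigma_1,\dots,\Sigma_M)$ of $X$. For Gaussian noises these carry all the information.

Put $A=(I-B)^{-1}$ and call $A[I\ \ \Gamma]$ the *mixing matrix*. Let $\gamma_k$ be column $k$ of $\Gamma$, let $\mathbf e_j$ be a standard basis vector, and write $g\cdot\Sigma=(g\Sigma_eg^\top)_e$ for a matrix $g$. Then
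$$\Sigma=A\cdot\Sigma^0,\qquad \Sigma^0=\sum_{j}d_j\otimes \mathbf e_j\mathbf e_j^\top+\sum_k h_k\otimes\gamma_k\gamma_k^\top .\tag{3}$$

**Definition 1.** The *pattern* of a model is $\mathcal P=(P_1,\dots,P_\ell)$, where $P_k=\{j:\gamma_{jk}\ne0\}$. Confounders without children are discarded. The pattern is *dense* if every $P_k$ equals $V$. Its *cost* is the number of free confounder parameters,
$$\kappa(\mathcal P)=\sum_k(|P_k|+M-1).$$
A *fit* is any acyclic model of the form (2), with any number of confounders, that has the same $\Sigma$ as the true model.

For $M=2$ and dense patterns, allowing correlated confounders gives the same pairs $(\Sigma_1,\Sigma_2)$, because two covariance matrices of $L$ can be diagonalized simultaneously.

The next assumption plays the role of the regression stability assumption of [7].

**Assumption 1 (Genericity).** In the true model, the variances and the loadings $\gamma_{jk}$, $j\in P_k$, are algebraically independent over the field $\mathbb Q(B)$ generated by the entries of $B$.

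For each $B$, this excludes a set of Lebesgue measure zero. It places no restriction on $B$, whose paths may cancel, and none on competing fits.

**Example 1.** Let the pattern be dense and let $s$ be a source of $G(B)$. Exchanging the roles of $N_s$ and $L_k$ replaces column $s$ of $A$ by $A\gamma_k/\gamma_{sk}$. The result is a fit with coefficient matrix
$$B^{s,k}=B+(\gamma_k/\gamma_{sk}-\mathbf e_s)\mathbf e_s^\top .$$
Its graph is $G(B)$ together with all edges out of $s$. This exchange is known from non-Gaussian models [8, 15], and no number of environments excludes it.

**Definition 2.** The triple $(p,\ell,M)$ is *learnable* if some Borel function of $\Sigma$ returns $G(B)$ for every acyclic $B$ and, given $B$, for almost all $\Gamma\in\mathbb R^{p\times \ell}$ and almost all variances.

## 3 The Identifiability Threshold

Our main result is that the exchange in Example 1 is the only ambiguity.

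**Theorem 1.** *Suppose the pattern is dense, Assumption 1 holds, and*
$$2\ell\le(M-1)(p-M-1).$$
*Then every fit with at most $\ell$ confounders has exactly $\ell$, and has the true mixing matrix up to the order and scale of its columns. Its coefficient matrix is $B$ or one of the $B^{s,k}$.*

Thus $\ell$ is the least number of confounders in a fit, and $G(B)$ is the smallest graph among the fits attaining it. This also identifies $B$, unless one variable is a parent of all the others. In that case its outgoing coefficients have $\ell+1$ possible values.

**Theorem 2.**

*(a) The triple $(p,\ell,2)$ is learnable if and only if $p\ge2\ell+3$.*

*(b) The triple $(p,\ell,M)$ is learnable if $\ell\le(M-1)(p-M-1)/2$, and is not learnable if $\ell\ge(M-1)\lfloor p/2\rfloor$.*

*(c) Put $\ell_0=(M-1)\binom p2/(p+M-1)$. There are absolute constants $c,p_0$ such that, for $p\ge p_0$ and all $M\geq 2$, the triple is learnable if $\ell\le(1-cp^{-1/2})\ell_0$ and is not learnable if $\ell\ge(1+cp^{-1/2})\ell_0$.*

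For fixed $M$, each additional environment therefore accommodates about $p/2$ more confounders. The negative statements are witnessed by complete DAGs. For $M\ge3$ we do not determine the exact integer threshold.

Confounding that does not change costs one more environment, however much of it there is. This extends the acyclic case of backShift [14], where $\ell=0$.

**Corollary 1.** *Add to the right side of (2) a vector that is uncorrelated with $(N,L)$ and has the same unknown covariance in all environments. Allow such a vector in fits as well. Under the inequality of Theorem 1, its conclusion holds with $M+1$ environments.*

The next theorem allows each confounder its own unknown set of children. Fits are now compared by cost.

**Theorem 3.** *Let $M=2$ and let Assumption 1 hold. Suppose that every set of $r\ge1$ confounders has at least $4r+1$ children in total. Then no fit has cost below $\kappa(\mathcal P)$. The fits of cost $\kappa(\mathcal P)$ have finitely many coefficient matrices $B'$, and each satisfies $G(B')\supseteq G(B)$.*

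Minimizing first the cost and then the number of edges therefore returns $G(B)$. The condition can be checked by bipartite matching. It is of the same kind as the Anderson–Rubin condition in factor analysis [2], but the observed variables may now form any DAG. For one confounder it asks for five children, and Theorem 2(a) shows that four do not suffice.

The proofs have a local part and a global part.

**Linearizing the model.** Work over $\mathbb C$ and put $E=\mathbb C^M$. Let $A$ vary over unit lower triangular matrices near $I$. To first order, changes of the $d_j$ absorb the diagonal of $\Sigma$. For $i<j$, a change of $A_{ji}$ absorbs any multiple of $d_i$ in entry $(i,j)$. What remains of a change $x$ in the loadings and a change $y_k$ in each $h_k$ is
$$J(x,y)_{ij}=\sum_k\big[(x_{ik}\gamma_{jk}+\gamma_{ik}x_{jk})h_k+\gamma_{ik}\gamma_{jk}y_k\big]\ \in E/\mathbb Cd_i,\qquad i<j.\tag{4}$$
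Here $x_{jk}=0$ for $j\notin P_k$. Rescaling the confounders gives the *trivial* kernel elements $x_{jk}=c_k\gamma_{jk}$, $y_k=-2c_kh_k$.

A pattern with nonempty sets $P_k$ is *rigid* if, for generic parameters, $J$ has no other kernel elements. Equivalently, $J$ has rank $\kappa(\mathcal P)$.

**Lemma 1.** *The dense pattern is rigid if $2\ell\le(M-1)(p-M)$. Its map $J$ is generically onto if $\ell\ge(M-1)\lfloor p/2\rfloor$.*

See Appendix A for the proof. Its induction adds two variables at a time, as Abo and Brambilla [1] do for unconstrained tensors.

**From local to global uniqueness.** Rigidity alone does not exclude distant fits or other causal orders. One spare variable does. A similar principle for bar frameworks is due to Tanigawa [17].

Call a pattern *robust* if the following hold generically, under every numbering of $V$.

- **(R1)** Deleting any one observed variable leaves a rigid pattern.
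- **(R2)** For $i\ne j$, the only $z\in\mathbb C^\ell$ with $\sum_kz_k\gamma_{vk}h_k\in\mathbb Cd_{\min(i,v)}$ for all $v\ne i,j$ is $z=0$.

**Lemma 2.** *For any $M$, the conclusion of Theorem 3 holds for every robust pattern under Assumption 1.*

See Appendix B for the proof.

**Lemma 3.** *Put $n=p-1$, and suppose the dense pattern on $n$ variables is rigid. Suppose also that $n+\ell\le(M-1)(n-1)$, or that $M=2$ and $n>2\ell$. Then the conclusion of Theorem 1 holds for the dense pattern on $p$ variables under Assumption 1.*

See Appendix C for the proof. Theorems 1–3 and Corollary 1 are deduced in Appendices D and E.

## 4 The Regression Rank Algorithm

In this section $M=2$, the pattern is dense, and Assumption 1 holds. Define
$$\Phi=\Sigma_2^{-1}\Sigma_1,\qquad \rho(S)=\operatorname{rank}\big(\beta_S^{(1)}-\beta_S^{(2)}\big).$$
Let $\lambda_j$ be the variance of $N_j$ in the first environment divided by its variance in the second. Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $\Psi=A^{-\top}\Lambda A^\top$. The following lemma replaces the invariance tests of [7].

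**Lemma 4.** *If $S,T\subseteq V$ are disjoint and each has more than $\ell$ elements, then $\operatorname{rank}\Phi_{T,S}\ge\ell$, with equality exactly when $\Psi_{T,S}=0$. If $\ell<|S|<p-\ell$, then $\rho(S)\ge\ell$, with equality exactly when $S$ is ancestral.*

See Appendix F for the proof.

The algorithm finds two nested ancestral sets and uses the variables between them to reconstruct the second moments of the confounders. This leaves a model without hidden variables, which is solved by the classical simultaneous diagonalization [9].

**Algorithm 1.** *Input:* $\Sigma_1,\Sigma_2$ and $\ell$.

- **Stage 1.** Draw disjoint sets $S_0,T$ of size $\ell+1$ uniformly at random. While some $j\notin S_0\cup T$ has $\operatorname{rank}\Phi_{T,S_0\cup\{j\}}>\ell$, add it to $T$. Repeat the stage until $\rho(V\setminus T)=\ell$.

- **Stage 2.** Starting from $V\setminus T$ and keeping $\rho=\ell$, remove one variable at a time to reach a set $S$ of size $\ell+1$. Likewise add variables to reach a set $S'$ of size $p-\ell-1$. Put $F=S'\setminus S$ and reset $T=V\setminus S$.

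- **Stage 3.** Factor $\beta^{(1)}_S-\beta^{(2)}_S=\hat C\hat K$, where $\hat C$ has $\ell$ columns. Let $R_e$ be the residual covariance of $X_T$ after regression on $X_S$. Find, up to scale, all nonzero $w$ supported on $F$ for which $(R_1-\lambda R_2)w$ lies in the column space of $\hat C$ for some $\lambda$. Solve the resulting linear equations
$$(R_1-\lambda R_2)w=\hat C(\Omega_1-\lambda\Omega_2)\hat C^\top w\tag{5}$$
for symmetric matrices $\Omega_1,\Omega_2$.

- **Stage 4.** Form the covariance $\hat\Sigma_e$ of $(X,\hat L)$, where $\hat L$ is specified as follows. Its regression on $X_S$ has coefficient $\hat K$ for $e=1$ and $0$ for $e=2$. The residual has covariance $\Omega_e$, and $X_T$ has covariance $\hat C\Omega_e$ with it. Truncate the eigenvectors of $\hat\Sigma_1\hat\Sigma_2^{-1}$ to their first $p$ entries. In every possible way, discard $\ell$ of those that have no zero entry, and order and scale the remaining $p$ vectors into a matrix $\hat A$ with unit diagonal.

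*Output:* the smallest of the graphs $G(I-\hat A^{-1})$.

**Theorem 4.** *If $p\ge3\ell+3$, Algorithm 1 returns $G(B)$. It uses two eigendecompositions and an expected $4^\ell p^{O(1)}$ arithmetic operations.*

See Appendix F for the proof. Only Stage 1 is exponential in $\ell$. It can be skipped if one ancestral set of size strictly between $\ell$ and $p-\ell$ is known, for instance from the timing of the measurements.

# Appendices

Parameters are *generic* over a field if they are algebraically independent over it. We use two standard facts. A constructible condition over that field which holds at one generic point holds at all of them. The rank of a matrix of rational functions at a special point is at most its generic rank.

## A Proof of Lemma 1

Put $m=M-1$, and let $r(p,\ell)$ be the generic rank of $J$ for the dense pattern. Rigidity means $r(p,\ell)=\ell(p+m)$, and surjectivity means $r(p,\ell)=m\binom p2$. We prove that, for all $p,\ell\ge0$,
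$$r(p+2,\ell+m)\ \ge\ r(p,\ell)+m(p+1)+\min\{mp,\ 2\ell+m(m+1)\}.\tag{6}$$

**A block triangular form.** Add a first variable $s$, a last variable $t$, and $m$ new confounders. Give the old confounders zero loadings on $s$ and $t$. The unknowns of the old system then do not occur in the rows of (4) that involve $s$ or $t$. So the total rank is at least $r(p,\ell)$ plus the rank of those rows.

Write $E=\mathbb Cf\oplus\mathbb C^m$. Take $d_s=f$, and take $d_i=f-\delta_i$ with $\delta_i\in\mathbb C^m$ for the old variables. Only the line through $d_i$ matters, so generic $\delta_i$ give the generic old rank. Identify $E/\mathbb Cd_i$ with $\mathbb C^m$ by sending $f$ to $\delta_i$.

For an old confounder $k$, write $h_k=\alpha_kf+b_k$, $u_k=x_{sk}$ and $v_k=x_{tk}$.

Give new confounder $a$ the variance vector $\mathbf e_a\in\mathbb C^m$, loading $1$ on $s$, and loading $\tau_a$ on $t$. Take the $\tau_a$ distinct and nonzero, and put $\mathsf T=\operatorname{diag}(\tau)$. Let $g_i,x_i\in\mathbb C^m$ collect the loadings and the unknowns of the new confounders at variable $i$. Restrict their unknowns $y$ to the form $\eta_af+Y\mathbf e_a$, where $Y$ has zero diagonal. The rows become
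$$\begin{aligned}
(s,i):&\quad x_i+(\operatorname{diag}x_s+Y)g_i+\textstyle\sum_k\gamma_{ik}u_kb_k,\\
(i,t):&\quad \mathsf Tx_i+(\operatorname{diag}x_t+Y\mathsf T)g_i+(\eta^\top\mathsf Tg_i)\delta_i+\textstyle\sum_k\gamma_{ik}v_k(b_k+\alpha_k\delta_i),\\
(s,t):&\quad \mathsf Tx_s+x_t+Y\tau .
\end{aligned}$$
Put $\zeta=\mathsf T\eta$ and $Z=\operatorname{diag}(x_t-\mathsf Tx_s)+Y\mathsf T-\mathsf TY$. Subtracting $\mathsf T$ times row $(s,i)$ from row $(i,t)$ leaves
$$\Xi_i=Zg_i+(\zeta^\top g_i)\delta_i+\sum_k\gamma_{ik}\big[v_k(b_k+\alpha_k\delta_i)-u_k\mathsf Tb_k\big].$$
The map from $(x_s,x_t,Y)$ to the pair consisting of $Z$ and row $(s,t)$ is a bijection. Each old $x_i$ now occurs only in row $(s,i)$. The rows therefore have rank $m(p+1)+\operatorname{rank}\Xi$, where $\Xi$ is regarded as a linear map of $(Z,\zeta,u,v)$.

**The rank of $\Xi$.** It suffices to exhibit one point where $\Xi$ has maximal rank. Choose

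- $g_i=\delta_i=\mathbf e_i$ for $i\le m$;
- $g_{m+1}=\mathbf 1$ and $\delta_{m+1}=0$;
- $g_i=0$ and $\delta_i=i\,\mathbf e_m$ for $i>m+1$.

Set the old loadings to zero for $i\le m+1$. The first $m+1$ components of $\Xi$ are then $Z\mathbf e_i+\zeta_i\mathbf e_i$ and $Z\mathbf 1$, which form a bijective function of $(Z,\zeta)$. In particular, $\Xi$ is onto if $p\le m+1$.

Otherwise, split the remaining scalar coordinates $(i,a)$ into pairs of the form $\{(i,a),(i,a+1)\}$ or $\{(i,m),(i+1,m)\}$, with at most one $(i,m)$ left over. Assign one old confounder to each pair, and then one to the leftover, for as long as confounders remain. In the three cases take $(\gamma_k,\alpha_k,b_k)$ to be
$$(\mathbf e_i,\,0,\,\mathbf e_a+\mathbf e_{a+1}),\qquad(\mathbf e_i+\mathbf e_{i+1},\,1,\,\mathbf e_m),\qquad(\mathbf e_i,\,0,\,\mathbf e_m).$$
In each case the columns of $u_k$ and $v_k$ span exactly the assigned coordinates. Unused confounders get zero loadings. Hence $\operatorname{rank}\Xi=\min\{mp,2\ell+m(m+1)\}$, which proves (6).

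**Surjectivity.** Start from $p\in\{0,1\}$ and $\ell=0$. Along the sequence $\ell=m\lfloor p/2\rfloor$, the minimum in (6) is $mp$. The rank thus grows by $m(2p+1)$, which is the number of new rows. Adding further confounders preserves surjectivity.

**Rigidity.** Rigidity with $M'\le M$ environments implies rigidity with $M$. Indeed, a kernel element projects to a trivial one on every set of $M'$ environments, and $x$ determines the constants $c_k$.

Now assume $2\ell\le m(p-m-1)$, and use induction on $\ell$ for all $m$ at once. The case $\ell=0$ is trivial. If $\ell\ge m$, then $(p-2,\ell-m)$ satisfies the same inequality. Applying (6) to it gives $r(p,\ell)\ge\ell(p+m)$. If $0<\ell<m$, then $p\ge m+2\ge\ell+3$. The case just treated then gives rigidity with $\ell+1$ environments, and hence with $M$. ∎

## B Proof of Lemma 2

In Appendices B and C, positivity of the variances is never used.

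Let $\mathcal L$ be the group of complex unit lower triangular matrices. For nonempty $P\subseteq V$, let $\mathcal X(P)$ be the set of tensors $h\otimes\gamma\gamma^\top$ with $\gamma$ supported on $P$. It is a closed irreducible cone of dimension $|P|+M-1$. For a pattern $\mathcal P$, define
$$\phi_{\mathcal P}(A,d,t)=A\cdot\Big(\sum_jd_j\otimes\mathbf e_j\mathbf e_j^\top+\sum_kt_k\Big)\quad\text{on}\quad\mathcal L\times E^p\times\prod_k\mathcal X(P_k).$$
The domain has dimension $\binom p2+Mp+\kappa(\mathcal P)$.

Let $\mathcal V_{\mathcal P}$ be the Zariski closure of the image. It is irreducible, defined over $\mathbb Q$, and invariant under invertible lower triangular matrices. Let $\mathcal V^0_{\mathcal P}$ be the image of the slice $A=I$. It is invariant under invertible diagonal matrices. A permutation matrix $\Pi$ maps it onto $\mathcal V^0_{\Pi\mathcal P}$, where $\Pi\mathcal P$ is the renumbered pattern.

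Let $\pi$ send a tuple of symmetric matrices to its entries $(i,j)$, $i<j$, taken modulo $d_i$. As explained before (4), the differential of $\phi_{\mathcal P}$ at $A=I$ has image $\pi^{-1}(\operatorname{im}J)$. Its rank is
$$\tbinom p2+Mp+\operatorname{rank}J.\tag{7}$$

**Lemma 5.** *Let $\mathcal P$ be rigid, and let $\Sigma^0$ in (3) have generic parameters.*

*(a) The Zariski tangent space of $\mathcal V_{\mathcal P}$ at $\Sigma^0$ is $\pi^{-1}(\operatorname{im}J)$.*

*(b) If $\kappa(\mathcal Q)\le\kappa(\mathcal P)$ and $\Sigma^0\in\mathcal V_{\mathcal Q}$, then the costs are equal, $\mathcal V_{\mathcal Q}=\mathcal V_{\mathcal P}$, and $\phi_{\mathcal Q}^{-1}(\Sigma^0)$ is finite.*

*Proof.* The maps $\phi$ are $\mathcal L$-equivariant. We may therefore argue at $A_0\cdot\Sigma^0$, with $A_0\in\mathcal L$ generic over all other parameters. This is a generic point of $\mathcal V_{\mathcal P}$. By generic smoothness, the tangent space there is the image of the differential, which gives (a).

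In (b), the generic point lies in $\mathcal V_{\mathcal Q}$, so $\mathcal V_{\mathcal P}\subseteq\mathcal V_{\mathcal Q}$. By (7) and rigidity, $\dim\mathcal V_{\mathcal P}$ is at least the dimension of the domain of $\phi_{\mathcal Q}$. So the varieties and the costs are equal, and $\phi_{\mathcal Q}$ is generically finite. ∎

A robust pattern is rigid in every numbering. Indeed, by (R1) a kernel element is trivial after deleting variable $1$ and also after deleting variable $2$. The constants $c_k$ agree, since $y$ determines them.

Now take a fit with coefficient matrix $B'$ and pattern $\mathcal Q$, where $\kappa(\mathcal Q)\le\kappa(\mathcal P)$. Number the variables so that $A'=(I-B')^{-1}$ lies in $\mathcal L$.

**Step 1: the true $A$ is also lower triangular.** Since $A\cdot\Sigma^0\in\mathcal V_{\mathcal Q}$, Assumption 1 gives $A\cdot\mathcal V^0_{\mathcal P}\subseteq\mathcal V_{\mathcal Q}$. Gaussian elimination with column pivoting gives $A=A_-U\Pi$, where $A_-$ is invertible lower triangular, $U$ is unit upper triangular, and $\Pi$ is a permutation matrix. Thus
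$$U\cdot\mathcal V^0_{\Pi\mathcal P}\subseteq\mathcal V_{\mathcal Q}.\tag{8}$$
We use the standard degeneration by a diagonal torus. Inclusion (8) is preserved when $U$ is conjugated by a diagonal matrix. For $\varepsilon\ne0$ it therefore holds for the unit upper triangular matrix $U_\varepsilon$ with entries $U_{ij}\varepsilon^{2^j-2^i}$. By closedness it holds for $U_0=I$. Lemma 5(b), applied to $\tilde\Sigma=\Pi\cdot\Sigma^0$, shows that the costs are equal and that $\mathcal V_{\mathcal Q}=\mathcal V_{\Pi\mathcal P}$.

Suppose $U\ne I$. The numbers $2^j-2^i$ with $i<j$ are distinct, so
$$U_\varepsilon=I+c\,\varepsilon^\nu\mathbf e_i\mathbf e_j^\top+O(\varepsilon^{\nu+1})$$
for a single pair $i<j$, with $c\ne0$ and $\nu\ge1$. The curve $U_\varepsilon\cdot\tilde\Sigma$ lies in $\mathcal V_{\Pi\mathcal P}$. Hence
$$\xi=\mathbf e_i\mathbf e_j^\top\tilde\Sigma+\tilde\Sigma\,\mathbf e_j\mathbf e_i^\top$$
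is a tangent vector at $\tilde\Sigma$. By Lemma 5(a), $\pi(\xi)=J(x,y)$ for some $(x,y)$. Here $J$, $d$ and $\gamma$ refer to $\tilde\Sigma$.

The tuple $\xi$ vanishes outside row and column $i$. By (R1), after subtracting a trivial kernel element we have $y=0$, and $x$ is supported on row $i$. For $v\ne i$ we have $\xi_{iv}=\tilde\Sigma_{jv}$. With $z_k=x_{ik}-\gamma_{jk}$, the equation $\pi(\xi)=J(x,0)$ reads
$$\sum_kz_k\gamma_{vk}h_k\in\mathbb Cd_{\min(i,v)}\quad(v\ne i,j),\qquad \sum_kz_k\gamma_{jk}h_k-d_j\in\mathbb Cd_i .$$
Condition (R2) gives $z=0$. Then $d_j\in\mathbb Cd_i$, which contradicts genericity.

So $A=A_-\Pi$. The only column ordering of a triangular matrix that has a nonzero diagonal is the original one. Since $A$ has unit diagonal, $\Pi=I$ and $A\in\mathcal L$.

**Step 2: no edge can be lost.** By Lemma 5(b), the fiber $\phi_{\mathcal Q}^{-1}(\Sigma^0)$ is finite. Let $\mathcal W$ be the set of inverses of the first components of its points. Acting on the fit by $A^{-1}$ gives a point of this fiber, so
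$$I-B'=W(I-B)\quad\text{for some }W\in\mathcal W.$$
There are finitely many numberings and patterns $\mathcal Q$, so there are finitely many $B'$.

Suppose $B'_{ij}=0$, with $i\ne j$. The existence of a point of the fiber with $(W(I-B))_{ij}=0$ is a constructible condition over $\mathbb Q(B)$ on the parameters of $\Sigma^0$. It therefore also holds for $\Delta\cdot\Sigma^0$, for every invertible rational diagonal matrix $\Delta$. This replacement turns $\mathcal W$ into $\Delta\mathcal W\Delta^{-1}$. Hence
$$\prod_{W\in\mathcal W}\ \sum_vW_{iv}(I-B)_{vj}\,\Delta_{vv}^{-1}=0$$
for all such $\Delta$. One of these linear forms in the $\Delta_{vv}^{-1}$ must vanish identically. Its coefficient of $\Delta_{ii}^{-1}$ is $-B_{ij}$, so $B_{ij}=0$. Thus $G(B)\subseteq G(B')$. ∎

## C Proof of Lemma 3

The dense pattern on $p$ variables is robust. Condition (R1) is the hypothesis. For (R2), delete variable $j$ and apply rigidity with $y=0$ and with $x$ equal to $z$ in row $i$ and zero elsewhere.

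By Lemma 2, a fit with at most $\ell$ confounders has exactly $\ell$, and its graph contains $G(B)$. Number the variables so that both $A$ and $A'$ lie in $\mathcal L$. To compare the mixing matrices we act by $A^{-1}$, and so assume $A=I$.

Set aside the term belonging to $N_p$ in each model. Write the other terms of the true model as $\sigma_r\otimes a_ra_r^\top$, where $r\le n$ indexes the noises and $n<r\le n+\ell$ the confounders. Let $\bar a_r$ be the first $n$ entries of $a_r$, and put $z_r=\sigma_r\otimes\bar a_r\in E\otimes\mathbb C^n$. Primes denote the same objects for the fit. The first $n$ entries of column $j$ of $\Sigma$ give
$$\sum_r(a_r)_j\,z_r=\sum_r(a'_r)_j\,z'_r,\qquad j=1,\dots,p.\tag{9}$$
The $z_r$ are linearly independent, because the last $\ell$ are generic rank-one tensors and $n+\ell\le Mn$.

**Step 1: the $z_r$ and the $z'_r$ are bases of the same space.** Let $\mathbb K$ be the algebraic closure of the field generated by the true variances and the first $n$ rows of $\Gamma$. By Lemma 5(b) on $n$ variables, the fiber over the leading $n\times n$ blocks of $\Sigma$ is finite. Its points therefore have coordinates in $\mathbb K$. The truncated fit is one of them, so the span of the $z'_r$ is defined over $\mathbb K$.

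By (9) with $j=p$, this span contains $\sum_k\gamma_{pk}z_{n+k}$. The $\gamma_{pk}$ are linearly independent over $\mathbb K$, so it contains each $z_{n+k}$. By (9) with $j\le n$, it then contains each $z_j$. Both families have $n+\ell$ members, which proves the claim.

**Step 2: each $z'_r$ is proportional to one of the $z_r$.** Suppose first that $n+\ell\le(M-1)(n-1)$. We use the generalized trisecant lemma [4, Proposition 2.6]. It states that, for an irreducible nondegenerate complex projective variety of codimension $c$, the span of at most $c$ general points of the variety meets it only in those points. The rank-one tensors in $E\otimes\mathbb C^n$ have codimension $(M-1)(n-1)$. The $z_r$ become generic points of this variety after a generic change of basis of $\mathbb C^n$. The claim follows.

Suppose instead that $M=2$ and $n>2\ell$. The $\sigma_r$ are pairwise nonproportional. Consequently:

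$(*)$ If the vectors $\bar a_r$ in a subfamily are linearly independent, then a combination of the corresponding $z_r$ has rank one only if it has a single nonzero term.

Let $\mathcal R$ consist of the indices $1,\dots,\ell$ and the $\ell$ confounder indices. The projections of the $z_r$, $r\in\mathcal R$, to the first $\ell$ variables form a basis of $E\otimes\mathbb C^\ell$. This is seen by specializing to $\gamma_k=\mathbf e_k$.

For $\ell<j\le n$, the projection of $z'_j$ vanishes, since $A'$ is lower triangular. So $z_j'$ is a combination of $z_{\ell+1},\dots,z_n$. By $(*)$ and the unit diagonal of $A'$, we get $\bar a'_j=\mathbf e_j$.

Let $\mathcal H$ be the span of the $2\ell$ independent vectors $\bar a_r$, $r\in\mathcal R$. By the basis property above, the first $\ell$ columns of the two truncated covariance matrices span $\mathcal H$. These columns are also combinations of the $2\ell$ vectors $\bar a'_r$, $r\in\mathcal R$. Those vectors therefore form a basis of $\mathcal H$ as well.

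Comparing the two decompositions shows that, in each environment, the columns of
$$\sum_{\ell<j\le n}(d_j-d_j')\otimes\mathbf e_j\mathbf e_j^\top$$
lie in $\mathcal H$. No $\mathbf e_j$ with $j>\ell$ lies in $\mathcal H$, because the rows of $\Gamma$ indexed by $\{\ell+1,\dots,n\}\setminus\{j\}$ have rank $\ell$. Hence $d'_j=d_j$ for $\ell<j\le n$.

Cancel these common terms in the first $n$ equations of (9). What remains shows that the $z_r$ and the $z'_r$ with $r\in\mathcal R$ have the same span. A second use of $(*)$ completes the step.

**Step 3: conclusion.** Reorder and rescale the terms of the fit so that $\bar a'_r=\bar a_r$ and $\sigma'_r=c_r\sigma_r$. The $z_r$ are independent, so (9) for $j\le n$ gives $c_r=1$. Then (9) for $j=p$ gives $a'_r=a_r$. The remaining column is $\mathbf e_p$ in both models. The mixing matrices therefore agree.

Return to the original $A$. Column $j$ of $A'$ has its first nonzero entry in row $j$. For $j\ge2$, the only column of the true mixing matrix with this property is column $j$ of $A$. The first column of $A'$ is either the first column of $A$ or some $A\gamma_k/\gamma_{1k}$. So $B'=B$ or $B'=B^{1,k}$, and variable $1$ is a source. ∎

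## D Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** With $n=p-1$, the hypothesis reads $2\ell\le(M-1)(n-M)$. Lemma 1 gives rigidity on $n$ variables. If $M=2$, then $n\ge2\ell+2$. If $M\ge3$, then
$$(M-1)(n-1)-\ell\ \ge\ (M-1)(n+M-2)/2\ >\ n.$$
In both cases Lemma 3 applies. ∎

**Corollary 1.** The differences $\Sigma_e-\Sigma_{M+1}$, $e\le M$, have the form (3), with the variances replaced by their differences. These remain generic, and the proof of Theorem 1 does not use their signs. ∎

**Theorem 2(b).** Whenever the conclusion of Theorem 1 holds, $G(B)$ is the intersection of the graphs of all fits with at most $\ell$ confounders. This rule is semialgebraic, hence Borel.

Conversely, suppose $J$ is generically onto. Fix generic real loadings and generic positive variances. For each ordering of $V$, consider the real parametrization of $\Sigma$ in which $B$ is supported on the complete DAG of that ordering. By (7), each of these maps is a submersion near the chosen parameters and $B=0$. Their local images all contain a common neighborhood $\mathcal O$ of $\Sigma^0$.

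Suppose a rule as in Definition 2 exists, and fix an ordering. By Fubini's theorem, the rule returns the complete DAG of this ordering for almost all parameters. Under a submersion, a subset of the image of positive measure has a preimage of positive measure. So the rule returns that DAG almost everywhere on $\mathcal O$. This cannot hold for two different orderings. Lemma 1 now gives (b).

**Theorem 2(a).** Part (b) covers $p\ge2\ell+3$ and $p\le2\ell+1$. Let $p=2\ell+2$ and $S=\{1,\dots,\ell+1\}$. By (1), every model in which $S$ is ancestral satisfies
$$\det\big(\beta_S^{(1)}-\beta_S^{(2)}\big)=0.$$
The matrix in this equation is a submersive function of $\Sigma$. By Lemma 4 it has rank exactly $\ell$ at $\Sigma^0$. The equation therefore defines a smooth hypersurface near $\Sigma^0$, of dimension $p(p+1)-1$.

By Lemma 1, $J$ has rank $\ell(p+1)=\binom p2-1$. By (7), the parametrizations for the orderings $1,2,3,\dots,p$ and $2,1,3,\dots,p$ are both submersions into this hypersurface. The argument for (b), with surface measure, shows that the triple is not learnable.

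**Theorem 2(c).** If $M\le\sqrt p$, both bounds in (b) equal $\ell_0(1+O(p^{-1/2}))$.

For larger $M$ we use a result of Blomenhofer and Casarotti [3, Corollary 3.5 and Theorem 4.8]. Put $q=n+M-1$ and $\omega=M\binom{n+1}2/q$. For the cone of tensors $h\otimes aa^\top$ with $a\in\mathbb C^n$, the tangent spaces at $r$ generic points are independent if $r\le\omega-q$. They span the ambient space if $r\ge\omega+q$.

A change of basis turns $n$ generic points into the $d_j\otimes\mathbf e_j\mathbf e_j^\top$. The sum of the tangent spaces at these points contains $\ker\pi$. Hence the dense pattern on $n$ variables is rigid if $\ell\le\omega-q-n$, and $J$ is onto if $\ell\ge\omega+q$.

Let $\sqrt p<M\le p^{3/2}$ and $n\in\{p-1,p\}$. Since $\ell_0$ has order $p\min(M,p)$, we have
$$\omega=\ell_0\big(1+O(p^{-1/2})\big),\qquad q+n=O(p^{-1/2}\ell_0).$$
This gives rigidity on $p-1$ variables and surjectivity on $p$ variables in the required ranges.

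If $M>p^{3/2}$, then $\ell_0=\binom p2(1+O(p^{-1/2}))$, and the same holds for $\lfloor p^{3/2}\rfloor$ environments. Rigidity is inherited from that number of environments. The map $J$ is onto once $\ell\ge\binom p2$, as one sees by taking a loading vector $\mathbf e_i+\mathbf e_j$ for each pair.

Finally, with $n=p-1$ we have $\ell_0\le(M-1)n/2$. So $n+\ell\le(M-1)(n-1)$ whenever $\ell\le\ell_0$, $M\ge5$ and $n\ge4$. Lemma 3 and the argument for (b) complete the proof. ∎

## E Proof of Theorem 3

By Lemma 2, it suffices to show that the pattern is robust. The hypothesis does not depend on the numbering of $V$.

For (R2), Hall's theorem matches the confounders to distinct children outside $\{i,j\}$. Set the matched loadings to $1$ and the others to $0$. The equations in (R2) then force $z=0$, so they do so generically.

For (R1), delete a variable. Hall's theorem gives disjoint four-element sets $Q_k\subseteq P_k$ among the remaining variables. Choose them to maximize
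$$\sum_k(\max Q_k-\min Q_k).$$
Specialize $\gamma_k$ to the indicator vector of $Q_k$, keep the variances generic, and suppose $J(x,y)=0$.

The rows inside $Q_k$ involve only confounder $k$. By Lemma 1, one confounder on four variables is rigid. Rescaling the variables shows that this remains true with all loadings equal to $1$. After subtracting a trivial element, we may assume that $y=0$ and that $x_{ak}=0$ for $a\in Q_k$. If $v$ belongs to none of the chosen sets, the row for $\{a,v\}$ with $a\in Q_k$ gives $x_{vk}=0$.

Now let $k\ne k'$, $a\in Q_k$ and $b\in Q_{k'}$. The row for $\{a,b\}$ reads
$$x_{bk}=-\theta_{\min(a,b)}\,x_{ak'},\qquad \theta_j=\frac{\det(h_{k'},d_j)}{\det(h_k,d_j)}.\tag{10}$$
The $\theta_j$ are nonzero and distinct. The eight unknowns in these equations are thus all zero or all nonzero.

Suppose they are nonzero. Then $Q_k\cup Q_{k'}\subseteq P_k\cap P_{k'}$. If one of the two sets preceded the other entirely, exchanging the last element of the earlier set with the first element of the later set would increase the maximized sum. So the endpoints $a<a'$ of $Q_k$ and $b<b'$ of $Q_{k'}$ satisfy $\max(a,b)<\min(a',b')$. The four equations (10) for these endpoints give
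$$\theta_{\min(a,b)}\,\theta_{\min(a',b')}=\theta_a\theta_b .$$
Hence $\theta_{\min(a',b')}=\theta_{\max(a,b)}$, a contradiction.

The kernel is therefore trivial at this point, and so also generically. ∎

## F Proofs of Lemma 4 and Theorem 4

Let $D_e$ and $H_e$ be the covariance matrices of $N$ and $L$ in environment $e$.

**Lemma 4.** We have $\Sigma^0_1-\Sigma_2^0\Lambda=\Gamma(H_1\Gamma^\top-H_2\Gamma^\top\Lambda)$, so $\Phi-\Psi$ has rank at most $\ell$. Thus $\Psi_{T,S}=0$ implies $\operatorname{rank}\Phi_{T,S}\le\ell$.

For the lower bounds, specialize to $H_2=0$, $H_1=I$, $D_2=I$ and $D_1=\Lambda$. Then
$$\Phi_{T,S}=\Psi_{T,S}+(A^{-\top}\Gamma)_T\,\big((A\Gamma)_S\big)^\top ,$$
where a single subscript selects rows. The rows $T$ of $A^{-\top}$ are orthogonal to the rows $S$ of $A$, so together they are linearly independent. The two factors can therefore be prescribed arbitrarily through $\Gamma$. We can attain rank $\ell$ if $\Psi_{T,S}=0$, and rank at least $\ell+1$ otherwise. This proves the first claim.

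For $T=V\setminus S$, block inversion gives
$$\Phi_{T,S}=(\Sigma_2^{-1})_{T,T}\big(\beta_S^{(1)}-\beta_S^{(2)}\big)(\Sigma_1)_{S,S},$$
so $\rho(S)=\operatorname{rank}\Phi_{T,S}$. Also $\Psi_{ij}=\sum_v(I-B)_{vi}\lambda_vA_{jv}$. For $i\ne j$, this vanishes unless $i$ is an ancestor of $j$. It is nonzero if $i\to j$, because the coefficient of $\lambda_j$ is $-B_{ji}$. So $\Psi_{T,S}=0$ exactly when $S$ is ancestral. ∎

**Theorem 4.** Fix a causal order. With probability $\binom{2\ell+2}{\ell+1}^{-1}\ge4^{-\ell-1}$, all of $S_0$ precedes all of the initial $T$. In that event, Lemma 4 shows that only descendants of $T$ are added, and that the loop ends with $\Psi_{T,V\setminus T}=0$. The attempt is then accepted. By the same lemma, every accepted set $V\setminus T$ is ancestral.

A nonempty proper ancestral set can be enlarged or reduced by one variable while remaining ancestral. So Stage 2 succeeds, and $|F|=p-2\ell-2\ge\ell+1$.

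Put $\tilde A=(I-B_{T,T})^{-1}$ and $C=\tilde A\Gamma_T$. Then
$$X_T=\tilde AB_{T,S}X_S+CL+\tilde AN_T,$$
and $N_T$ is uncorrelated with $(X_S,L)$. By (1) and $\rho(S)=\ell$, there is an invertible $Z$ with $\hat C=CZ^{-1}$ and $\hat K=Z(K_1-K_2)$.

Define $\hat L=Z(L-K_2X_S)$ in both environments, and let $\Omega_e$ be its residual covariance after regression on $X_S$. This vector has the moments listed in Stage 4, and
$$R_e=\tilde A(D_e)_{T,T}\tilde A^\top+\hat C\Omega_e\hat C^\top .$$

Since $S'$ is ancestral, $\tilde A^\top$ maps the vectors supported on $F$ onto themselves. Since $\Gamma_{T\setminus F}$ has rank $\ell$, the column space of $\Gamma_T$ contains no nonzero vector supported on $F$. The condition on $w$ in Stage 3 is therefore equivalent to $(D_1-\lambda D_2)_{T,T}\tilde A^\top w=0$. Its solutions are $\lambda=\lambda_j$ and $w_j=\tilde A^{-\top}\mathbf e_j$, for $j\in F$. They are computed by one eigendecomposition, after projecting out the column space of $\hat C$. The true $\Omega_e$ satisfy (5).

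To see that the solution of (5) is unique, put $u_j=\hat C^\top w_j$. These are rows of $\Gamma$ up to a common change of basis, so any $\ell$ of them are independent. The difference $(Y_1,Y_2)$ of two solutions satisfies $Y_1u_j=\lambda_jY_2u_j$. Symmetry and $\lambda_i\ne\lambda_j$ give $u_i^\top Y_eu_j=0$ for $i\ne j$. As $|F|\ge\ell+1$, the $u_i$ with $i\neq j$ span $\mathbb R^\ell$. Hence $Y_eu_j=0$ for every $j$, and so $Y_e=0$.

The vector $(X,\hat L)$ is the same invertible linear function of $(N,L)$ in both environments. The $p+\ell$ variance ratios are distinct, so the eigenvectors of $\hat\Sigma_1\hat\Sigma_2^{-1}$ are the columns of that linear map. Their first $p$ entries form the mixing matrix.

The $\ell$ columns $A\gamma_k$ have no zero entry. By acyclicity, at most one column of $A$ has no zero entry, and such a column belongs to a source. Stage 4 thus examines at most $\ell+1$ matrices. One of them gives $B$, and the others give matrices $B^{s,k}$. The smallest of their graphs is $G(B)$. ∎
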